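# The Optimal Speedup from Communicating the Inner Function in Decentralized Stochastic Compositional Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized stochastic compositional minimax optimization, each of $K$ workers has its own inner function. Gao (2023) proposed averaging the inner values over the network to obtain linear speedup, but this changes the problem when the inner functions differ. We determine how much speedup any form of communication can give. Suppose that the inner values lie in $M$ unknown balls whose radius is a small multiple of the target accuracy $\epsilon$. Under the Polyak–Łojasiewicz condition, among algorithms that are correct on every instance, the optimal number of sampling rounds on such instances is
$$\Theta\Big(\frac{\sigma^2}{\epsilon^2K^{1/2^M}}\Big),$$
up to an additive polylogarithmic term. Thus the optimal speedup is $\sqrt K$ for identical workers, and each further cluster takes another square root. One algorithm attains this rate for all $M$, without separation assumptions or Jacobian communication. The result rests on a sharp moment theorem: a measure on $M$ short intervals is determined, up to a multiple of their length, by $2^M$ moments and in general by no fewer. For general nonconvex problems, we also prove the linear-speedup rate $\tilde O(1/(K\epsilon^4)+1/\epsilon^2)$ when the inner functions nearly span an unknown space of fixed dimension.

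## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}\ F(x,y):=\frac1K\sum_{k=1}^K f_k(g_k(x),y).\tag{1.1}$$
Worker $k$ has stochastic access to an inner function $g_k:\mathbb R^{d_1}\to\mathbb R^{d_0}$ and an outer function $f_k$, and exchanges messages with its neighbors in a graph. A leading example is compositional AUROC maximization [27], where $g_k$ is a gradient step on the local cross-entropy loss.

Linear speedup normally comes from averaging independent errors. In (1.1), however, a noisy inner value passes through a nonlinear outer gradient, and the resulting bias survives averaging. Gao [5] identified the inner estimates as the obstacle to speedup and proposed to track their network average.

This remedy suits a common inner function. For different inner functions it can solve the wrong problem. At a noiseless rest point of Algorithm 2 in [5], every outer gradient is evaluated at $\frac1K\sum_jg_j(x)$. Take $K=2$, $g_{1,2}(x)=x\pm1$ and $f_k(z,y)=\Psi(z)-y^2/2$. The rest points satisfy $\Psi'(x)=0$, whereas stationarity for (1.1) means $\Psi'(x+1)+\Psi'(x-1)=0$.

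A worker that keeps its own inner estimate retains its bias, while a worker that adopts the average may change the objective. Moreover, the workers do not know which of them are alike. Finding out worker by worker takes order $\sigma^2/\epsilon^2$ samples each, as many as one worker needs to solve a strongly convex problem alone. *How much speedup can communicating the inner function provide for (1.1), and what should be communicated?*

### 1.1 Our Contributions

- We prove that no algorithm that is correct on every instance obtains a speedup better than $K^{1/2^M}$ on all instances with $M$ clusters, even with free communication. The limit $\sqrt K$ already holds on a quadratic instance with identical workers. Two clusters rule out linear speedup even when their number is known (Theorem 1).

- We give a matching algorithm under the Polyak–Łojasiewicz (PL) condition. It communicates moments of the inner values and uses them to build signed weights that control the bias. It needs no knowledge of $M$, no lower bound on cluster sizes or distances, and only bounded noise variance. Its sample complexity is independent of the dimensions (Theorem 2).

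- We construct polynomial partitions of unity of optimal degree for $M$ short intervals (Lemma 1). This construction is the source of the exponent $2^M$ and gives the moment theorem (Corollary 2).

- Without the PL condition, the run is long enough to learn how the workers are related. We recover the $1/(K\epsilon^4)$ rate sought in [5], up to logarithms, for inner functions that nearly span a low-dimensional space (Theorem 3).

## 2 Related Work

### 2.1 Stochastic Compositional Problems on One Machine and on Networks

Stochastic compositional gradient methods were developed in [24] and extended to minimax problems in [7, 27, 19]. On networks, linear speedup has been obtained with large batches [6], with Jacobian communication [26], and with tracking of the inner function [5]. FedDRO [14] treats objectives in which the network average lies inside the outer function, so that averaging inner values is the correct operation.

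Separate inner functions also appear in finite-sum coupled compositional optimization. See [13] for recent upper bounds and [23] for convex lower bounds within a prescribed update scheme. In federated bilevel optimization, the guarantee of [16] loses linear speedup when the lower-level problems are local. Clusters [8] and mixtures [20] are standard models of heterogeneity, and the PL condition is standard in distributed deep AUROC maximization [10]. None of these works determines the speedup for (1.1) in terms of the structure of the inner functions.

### 2.2 Moment Methods and Polynomial Approximation

Lower bounds by moment matching and upper bounds by unbiased estimation of polynomials come from nonsmooth functional estimation [15, 4]. Estimating mixture moments from repeated observations and random projections appears in [22]. Our case $M=1$ is an optimization counterpart of the fourth-root barrier for honest confidence sets [17].

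The closest statistical results are those of Heinrich and Kahn [11] and Wu and Yang [25]. For Gaussian mixtures with $M$ exact atoms, they obtain the rate $n^{-1/(4M-2)}$, reflecting a number of moments that is linear in $M$. We show that the required number becomes exponential once the atoms may spread by an arbitrarily small fixed fraction of the target accuracy. Musco, Musco and Sidford [21] found a related gap between approximating $1/x$ on points and on tiny intervals. Our problem concerns all Lipschitz functions and requires the exact degree.

## 3 Problem Setup

Let $\Phi(x)=\max_yF(x,y)$, with maximizer $y^*(x)$, and let $\Phi^*=\inf\Phi$. Define
$$\phi_k(z;x,y)=\big(\nabla g_k(x)^T\nabla_gf_k(z,y),\ \nabla_yf_k(z,y)\big),$$
so that $\nabla F(x,y)=\frac1K\sum_k\phi_k(g_k(x);x,y)$.

**Assumption 1.** The maps $\nabla F$ and $\phi_k(\cdot\,;x,y)$ are $L$-Lipschitz for all $k,x,y$, where $L\ge1$.

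**Assumption 2.** An oracle call by worker $k$ at $(x,z,y)$ returns unbiased estimates $g_k(x;\xi)$, $\nabla g_k(x;\xi)$ and $\nabla f_k(z,y;\zeta)$, with fresh independent $\xi,\zeta$. The estimate of $g_k(x)$ and the resulting estimate of $\phi_k(z;x,y)$ each have mean squared error at most $\sigma^2$, where $\sigma>0$.

**Assumption 3.** Each $F(x,\cdot)$ is $\mu$-strongly concave, and $\Phi(x_0)-\Phi^*+L\|y_0-y^*(x_0)\|^2\le\Delta$.

**Assumption 4.** The communication graph is connected and has diameter $D$.

**Assumption 5 (PL).** For some $\nu\in(0,L]$, we have $\|\nabla\Phi(x)\|^2\ge2\nu(\Phi(x)-\Phi^*)$ whenever $\Phi(x)-\Phi^*\le\Delta$.

Assumptions 1 and 2 follow from the smoothness, gradient and variance bounds of [5], imposed at every $z$. Section 6 does not use Assumption 5. The constants in the assumptions are known to the workers. Sums, broadcasts and weighted random choices of a worker take $O(D)$ communication rounds along a spanning tree.

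Put $\kappa=L/\mu$. Following [5] up to a constant factor, we call $(x,y)$ *$\epsilon$-accurate* if
$$\mathcal G(x,y):=\|\nabla\Phi(x)\|^2+L^2\|y-y^*(x)\|^2\le\epsilon^2 .$$
Throughout, $\epsilon\le1/2$. In one *sampling round*, each worker makes at most one oracle call.

**Definition 1.** An algorithm is *valid* if, on every instance satisfying Assumptions 1–5, it halts with an $\epsilon$-accurate point with probability at least $0.9$. Its running time may depend on what it observes.

**Definition 2.** An instance is *$(M,r)$-clustered* if, for every $x$, the vectors $g_1(x),\dots,g_K(x)$ lie in a union of $M$ closed balls of radius $r$.

The balls and their members are unknown and may vary with $x$. The outer functions may all be different.

Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $L,\mu,\nu,\Delta$, and outside Section 6 also on $M$. They never depend on $K,\epsilon,\sigma$ or the dimensions.

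## 4 Limits of Communicating the Inner Function

### 4.1 Theoretical Analysis

The following bounds allow unlimited communication. All proofs are in the Appendix.

**Theorem 1.** Let $d_0=d_1=d_2=1$, $L=2$, $\mu=\Delta=1$ and $\nu=1/2$. For every $M\ge1$ and $c>0$, there are $c',\epsilon_0>0$ such that the following hold for all $K$, all $\sigma$ and all $\epsilon\le\epsilon_0$.

(a) For every valid algorithm, there is an $(M,c\epsilon)$-clustered instance on which, with probability at least $1/2$, the number of sampling rounds exceeds
$$\frac{c'\sigma^2}{\epsilon^2K^{1/q}},\qquad q=2^M .$$

(b) If $M\ge2$ and the algorithm need only be correct on $(M,c\epsilon)$-clustered instances, the same bound holds with $q=3\cdot2^{M-2}$.

(c) For $M=1$, the instance in (a) can be taken to be $g_k(x)=x$ and $f_k(z,y)=(z^2-y^2)/2$, with $N(0,\sigma^2)$ noise on $g_k$ and on $\nabla_gf_k$.

**Remark 1.** If the inner functions are known to be identical, averaging gives the leading term $\sigma^2/(K\epsilon^2)$. Part (c) shows that this rate depends on that knowledge. Without it, the speedup is at most $\sqrt K$ even when the workers are in fact identical. By part (b), a promise of two clusters limits the speedup to $K^{1/3}$.

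### 4.2 Discussion

After $T$ rounds, worker $k$ knows $g_k(x)$ up to noise of size $\sigma/\sqrt T$. Consider two populations of inner values, at scale $\epsilon$, whose first $q-1$ moments agree. The whole network can distinguish them only when $K(T\epsilon^2/\sigma^2)^q\gtrsim1$.

The hard populations have clusters at very different distances. A light, distant cluster can be arbitrarily narrow and still cancel as many further moments as already agree. Each new cluster therefore doubles $q$. A matching algorithm must succeed with moments of order at most $2^M$, for every arrangement of the clusters.

## 5 Moment-based Algorithm

In this section, $p=2^{M-1}$ and $q=2^M$. We write $|\ell|_1$ for the sum of the absolute values of the coefficients of a polynomial $\ell$.

### 5.1 Algorithmic Design: Certifying the Bias

Suppose that worker $k$ has weights $\ell_{k1},\dots,\ell_{kM}$ summing to one. Replacing $\phi_k(g_k(x))$ by $\sum_j\ell_{kj}\phi_k(z_j)$, for shared points $z_j$, causes an error of at most $L\sum_j|\ell_{kj}|\,\|g_k(x)-z_j\|$.

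We take the weights to be polynomials in a random projection of $g_k(x)$. They can then be estimated without bias, even when the noise hides the worker's cluster. A quadratic bound on the error is also a polynomial, so the network can test it. The following lemma supplies suitable weights.

**Lemma 1 (folding).** For any $a_1,\dots,a_M\in\mathbb R$, there are real polynomials $\ell_1,\dots,\ell_M$ of degree less than $p$ such that $\sum_j\ell_j=1$ and
$$|\ell_j(w)|\,(1+|w-a_j|)\le C\big(1+\min_i|w-a_i|\big)^p\qquad\text{for all }w\in\mathbb C .$$
The constant $C$ depends only on $M$.

The *median* of a list of vectors is a member of the list that minimizes the radius of a ball around it containing more than half of the list [12]. The constants $A,B\ge1$ below depend only on $M$ and are chosen in Appendix C.

---
**Algorithm 1: certified gradient estimate**

**Input:** $(x,y)$, $M$ and $r>0$. Set $s=rK^{1/(2q)}$. A *sample* is the mean of $\lceil\sigma^2/s^2\rceil$ fresh oracle outputs.

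1. Worker $k$ computes the median $\tilde g_k$ of $2q+1$ samples of $g_k(x)$.

2. Choose seeds $o_1,\dots,o_M$ among the $\tilde g_k$. The first is uniform. Each later seed is chosen with probability proportional to the $2q$-th power of its distance to the earlier seeds, stopping early if all these distances vanish. Group the workers by nearest seed. **Reject** if $\frac1K\sum_k\min_b\|\tilde g_k-o_b\|^{2q}>(As)^{2q}$.

3. For each group $b$, of size $K_b$, set $\rho_b=2As(K/K_b)^{1/(2q)}$ and $\delta=K_b^{-1/(2q)}$. Define
$$\theta_k=\frac{g_k(x)-o_b}{\rho_b},\qquad \psi_k(z)=\frac{\phi_k(o_b+\rho_bz;x,y)}{L\rho_b}.$$
Run Steps 4–6 in each group, where $\operatorname{avg}$ denotes the group average.

4. Draw a common $u\sim N(0,I_{d_0})$ and write $w_k=\langle u,\theta_k\rangle$. Worker $k$ draws samples $X_k^1,\dots,X_k^q$ of $\theta_k$ and sets $\tau_{k,i}=\prod_{l=1}^i\langle u,X_k^l\rangle$, with $\tau_{k,0}=1$. For $0\le i\le q-2$, compute
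$$\operatorname{avg}\ \tau_{k,i}\big(1,\ X_k^q,\ \langle X_k^{q-1},X_k^q\rangle\big).$$
These estimate the moments $\operatorname{avg}w_k^i(1,\theta_k,\|\theta_k\|^2)$.

5. For polynomials $\ell_j$ of degree less than $p$ and points $z_j$, the quantity
$$\mathcal R(\ell,z)=\operatorname{avg}\sum_{j=1}^M\ell_j(w_k)^2\|\theta_k-z_j\|^2$$
is linear in those moments. Substituting their estimates defines $\hat{\mathcal R}$. Find $(\ell,z)$ with
$$\sum_j\ell_j=1,\qquad \max_j|\ell_j|_1(1+\|z_j\|)\le B\delta^{1-p},\qquad\hat{\mathcal R}(\ell,z)\le B\delta^2.\tag{5.1}$$
**Reject** if there is no solution.

6. Worker $k$ recomputes $\tau_{k,i}$ for $i<p$ from fresh samples. It obtains $\hat\ell_{kj}$ by replacing each $w^i$ in $\ell_j(w)$ by $\tau_{k,i}$. With fresh samples $\hat\psi_k(z_j)$, compute $G_b=\operatorname{avg}\sum_j\hat\ell_{kj}\hat\psi_k(z_j)$.

7. **Return** $\sum_b(K_b/K)L\rho_bG_b$.
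---

The system (5.1) involves $z_j$ only through its norm and its inner products with $q-1$ vectors. It therefore reduces to polynomial inequalities in a number of variables depending only on $M$. For $M=1$, it looks for a common inner value and tests that the workers' true values are close to it.

**Proposition 1.** Under Assumptions 1, 2 and 4, Algorithm 1 uses at most $4q\lceil\sigma^2/(r^2K^{1/q})\rceil$ sampling rounds. There is a constant $C_M$, depending only on $M$, such that:

(i) on every instance, the probability of returning a vector farther than $C_MLr$ from $\nabla F(x,y)$ is at most $0.1$;

(ii) on every $(M,r)$-clustered instance, the probability of rejecting is at most $0.1$.

By (i), it is safe to try a value of $M$ that is too small. We use the estimates $G_t=(G_t^x,G_t^y)$ in the iteration
$$x_{t+1}=x_t-\gamma G_t^x,\qquad y_{t+1}=y_t+G_t^y/L,\qquad\gamma=\frac1{4\kappa^2L}.\tag{5.2}$$

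---
**Algorithm 2: descent ascent with certified gradients**

Set $W_t=\Delta(1-\gamma\nu/2)^t$, and let $N$ be the first index with $4\kappa LW_N\le\epsilon^2$. For $t=0,\dots,N-1$, set $e_t^2=\nu W_t/(10\kappa^2)$ and $\alpha_t=1/(20(N-t)^2)$, and do the following.

1. For levels $m=1,2,\dots$, run Algorithm 1 independently $\lceil6\log(2^{m+2}/\alpha_t)\rceil$ times at $(x_t,y_t)$, with parameters $m$ and $r=e_t/(3C_mL)$. Stop at the first level where some output is within $2e_t/3$ of the outputs of more than half of the runs. Take that output as $G_t$.

2. If the next level would bring the total budget of Step 1 above the cost of the plug-in estimate of Appendix D, take that estimate as $G_t$ instead.

3. Apply (5.2).

**Return** $(x_N,y_N)$.

---

### 5.2 Theoretical Analysis

**Theorem 2.** Algorithm 2 is valid and always uses $O(\sigma^2/\epsilon^2+\log^2(1/\epsilon))$ sampling rounds. For every $M\ge1$, there is $c_M>0$, depending only on $M,L,\mu,\nu$, with the following property. On every $(M,c_M\epsilon)$-clustered instance satisfying Assumptions 1–5, with probability at least $0.9$, the algorithm returns an $\epsilon$-accurate point after
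$$O\Big(\frac{\sigma^2}{\epsilon^2K^{1/2^M}}+\log^2\frac1\epsilon\Big)$$
sampling rounds and $O(D\log^2(1/\epsilon))$ communication rounds, with messages of $O(d_0+d_1+d_2)$ numbers.

**Corollary 1.** Fix the problem constants of Theorem 1, an integer $M$ and $c\in(0,c_M]$. For small $\epsilon$, the optimal number of sampling rounds of a valid algorithm on $(M,c\epsilon)$-clustered instances is $\Theta(\sigma^2/(\epsilon^2K^{1/2^M}))$, whenever this quantity is at least $\log^2(1/\epsilon)$.

**Remark 2.** The exponent is exact for valid algorithms. When $M\ge2$ is promised, Theorems 1 and 2 place it between $2^{-M}$ and $\frac43\,2^{-M}$, and we do not close this gap. The constants grow rapidly with $M$ and have not been optimized.

The analytic content of the two bounds is the following statement about the Wasserstein distance $\mathcal W_1$.

**Corollary 2.** Let $\pi$ be a probability measure supported on $M$ real intervals of length $\delta>0$. If a probability measure $\pi'$ on $\mathbb R$ has the same moments up to order $2^M$, then $\mathcal W_1(\pi,\pi')\le C\delta$, where $C$ depends only on $M$. With $2^M-1$ moments, no such constant exists.

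## 6 Subspace-based Algorithm

We now drop Assumption 5. The target rate is $1/(K\epsilon^4)$, so for $K\le\epsilon^{-2}$ each worker can afford a few accurate measurements of its inner function.

**Assumption 6.** There are functions $g_1^\circ,\dots,g_K^\circ$ that span a space of dimension at most $M$ and satisfy, for all $x$,
$$\frac1K\sum_k\|g_k(x)-g_k^\circ(x)\|^2\le r^2,\qquad\frac1K\sum_k\Big\|g_k^\circ(x)-\frac1K\sum_jg_j^\circ(x)\Big\|^2\le\Gamma^2 .$$
Only the bounds $M$, $r$ and $\Gamma>0$ are known.

The span condition holds with $g_k^\circ=g_k$ when the workers share a sample function $g(x;\xi)$ and their data distributions are arbitrary mixtures of $M$ unknown distributions. All $K$ inner functions may then be different.

### 6.1 Algorithmic Design

Let $\Theta(x)$ be the matrix with rows $g_k(x)^T/\sqrt K$. We maintain a subspace $U\subseteq\mathbb R^K$ with orthogonal projection $\Pi$, and put $P=I-\Pi$. The workers apply $\Pi$ to their inner estimates, which takes $\dim U$ weighted sums. The two designs in [5] correspond to $U=\mathbb R^K$ and $U=\operatorname{span}(\mathbf1)$. We start from the latter and enlarge $U$ when an audit finds a missing direction.

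---
**Algorithm 3: descent ascent with a learned subspace**

For a large constant $C$, set $N=\lceil C/\epsilon^2\rceil$, $J=\lceil26M\log(1+\Gamma^2/r^2)\rceil$ and $n=\lceil C(J+1)^2\sigma^2/(K\epsilon^2)\rceil$. Set $i_*=\lceil\log_2N\rceil$, $r_i=2^{1+i/2}r$ and $\Lambda=\log(100(i_*+1)(J+1))$. Start with $U=\operatorname{span}(\mathbf1)$ and run at most $J+1$ epochs as follows.

1. Take $N$ steps of (5.2) from $(x_0,y_0)$. At each step, estimate $\Theta(x_t)$ by a matrix $X_t$ of means of $n$ oracle outputs. Worker $k$ averages $n$ fresh estimates of $\phi_k$ at row $k$ of $\sqrt K\,\Pi X_t$. The network average of the results is $G_t$.

2. For each $i=0,\dots,i_*$, draw $\lceil2^i\Lambda\rceil$ uniform indices $t<N$. For each index, every worker estimates $g_k(x_t)$ within $r_i/2$ by a median of means, giving an estimate $\tilde\Theta$ of $\Theta(x_t)$. Use the power method to find a unit vector $\omega\perp U$ with $\|\omega^T\tilde\Theta\|\ge\frac12\|P\tilde\Theta\|_{\rm op}$. The test *fires* if $\|\omega^T\tilde\Theta\|\ge2r_i$. No test fires if $P=0$.

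3. If a test fires, add its $\omega$ to $U$ and begin a new epoch. Otherwise, **return** $(x_t,y_t)$ for a uniform $t<N$.
---

The allocation of audits follows Levin's work-investment strategy [9]. The number of epochs is bounded by a determinant potential of the kind used for linear bandits [1].

### 6.2 Theoretical Analysis

**Theorem 3.** Suppose Assumptions 1–4 and 6 hold with $r=c\epsilon/\sqrt{M\log(1/\epsilon)}$, where $c>0$ is a small constant depending on $L,\mu,\Delta$. With probability at least $0.9$, Algorithm 3 returns an $\epsilon$-accurate point. It uses
$$\tilde O\Big(\frac{M^3\sigma^2}{K\epsilon^4}+\frac{M^2(1+\sigma^2)}{\epsilon^2}\Big)$$
sampling rounds, where $\tilde O$ hides logarithms of $K,M,\Gamma$ and $1/\epsilon$.

**Remark 3.** For fixed $M$ and $\sigma$, the speedup is linear for all $K\le\epsilon^{-2}$. In this range the rate is optimal up to logarithms, since $g_k(x)=x$ gives ordinary stochastic nonconvex optimization, which needs $\Omega(\epsilon^{-4})$ oracle calls in total [2]. The lower bounds of Theorem 1 are absorbed by the second term.

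## 7 Conclusion

Under the PL condition, the best speedup of a valid algorithm on $M$ approximate clusters is $K^{1/2^M}$, and communicating moments of the inner function attains it. For general nonconvex problems, low-dimensional heterogeneity can be learned during the run, which restores linear speedup. The exact exponent when $M$ is promised remains open.

## Appendix

### A Proof of Theorem 1

**Lemma 2.** Let $h>0$ and $q=2^M$. There are finitely supported probability measures $\pi,\pi'$ on $\mathbb R$ such that:

- their moments agree up to order $q-1$;
- $\pi(\{0\})>1/2$, $\pi'(\{0\})=0$, and every nonzero atom has absolute value at least $1$;
- $\pi$ is supported on $M$ intervals of length $h$.

For $M\ge2$, the same holds with $q=3\cdot2^{M-2}$ and with $\pi'$ also supported on $M$ intervals of length $h$.

*Proof.* Let $S\ni0$ be a set of $q+1$ reals. The divided-difference weights $\beta_a=\prod_{a'\in S\setminus\{a\}}(a-a')^{-1}$ satisfy $\sum_a\beta_aa^i=0$ for $0\le i<q$. Let $\pi$ be the normalized part of these weights with the sign of $\beta_0$, and let $\pi'$ be the normalized remaining part. Their moments agree up to order $q-1$.

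For $S=\{-1,0,1\}$, we have $q=2$ and $\pi$ is the point mass at $0$. For $S=\{-1,0,1,2\}$, we have $q=3$, each measure has two atoms, and $\pi(\{0\})=3/4$. These are the two base cases.

Now add to $S$ the $q$ points $R+hi/q$, $1\le i\le q$. This doubles $q$ and adds one interval. As $R\to\infty$, every old weight is multiplied by $(-R)^{-q}(1+o(1))$, while every new weight is $O(R^{-q-1})$. The old points thus keep their division between $\pi$ and $\pi'$, and the new measures converge to the old ones in total variation. A large $R$ completes the induction. ∎

**Lemma 3.** Suppose that finitely supported $\pi,\pi'$ have equal moments up to order $q-1$. Draw $a_1,\dots,a_K$ independently from one of them, and observe $2T$ independent $N(\delta a_k,\sigma^2)$ variables for each $k$. There is $c'>0$, depending only on $\pi,\pi',q$, such that the two laws of the observations are within $0.05$ in total variation whenever $T\le c'\sigma^2/(\delta^2K^{1/q})$.

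*Proof.* By sufficiency, we may observe only $N(sa_k,1)$, with $s=\delta\sqrt{2T}/\sigma$. For small $c'$, every atom satisfies $|sa|\le1$. Let $\varphi$ be the standard normal density. Taylor expansion of $\varphi(v-sa)$ shows that the two mixture densities differ by at most $Cs^q(1+|v|)^qe^{|v|}\varphi(v)$. Each density is at least $e^{-|v|-1/2}\varphi(v)$. Their $\chi^2$ divergence is therefore at most $Cs^{2q}$.

The Kullback–Leibler divergence of the $K$-fold products is then at most $CKs^{2q}\le C(2c')^q$. Pinsker's inequality gives the claim. ∎

**Reduction to testing.** Set $\delta=40\epsilon$ and $x_0=y_0=0$. Every instance below has
$$g_k(x;\xi)=x+\delta a_k+\sigma\xi,\qquad f_k(z,y)=\Psi_k(z)-y^2/2,$$
where $\xi\sim N(0,1)$ and all difference quotients of $\Psi_k'$ lie in $[1/2,3/2]$. The same bounds hold for $\Phi'$. We will have $|\Phi'(0)|\le C\delta$, so Assumptions 1–5 hold for small $\epsilon_0$.

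Call an instance *high* if $\Phi'(0)\ge0.24\delta$ and *low* if $\Phi'(0)\le0.01\delta$. A high instance has $\Phi'(-0.1\delta)\ge0.09\delta>\epsilon$. A low instance has $\Phi'(-0.1\delta)\le-0.04\delta<-\epsilon$. Accurate outputs for the two types therefore lie on opposite sides of $-0.1\delta$.

Suppose that two priors produce high and low instances, respectively, with probability at least $0.95$. Suppose also that their laws of the first $T$ rounds are within $0.05$ in total variation, and that the algorithm is correct on both supports.

Under either prior, halting by round $T$ on the wrong side has probability at most $0.15$. Halting by round $T$ on the other side has probability at most $0.15+0.05$, since that side is wrong for the other prior. Hence each prior contains an instance on which the algorithm halts by round $T$ with probability at most $0.35$.

**Parts (a) and (b).** Take $\pi,\pi'$ from Lemma 2 with $h=c/40$, and let $m_1$ be their common mean. Draw the $a_k$ independently from $\pi$ or from $\pi'$. Use the noiseless outer derivative
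$$\Psi_k'(z)=z-\delta m_1+\tfrac12(\delta-|z|)_+ .$$
Then
$$\frac{\Phi'(0)}{\delta}=\frac1K\sum_ka_k-m_1+\frac{\#\{k:a_k=0\}}{2K}.$$
By the law of large numbers, for $K\ge K_0(M,c)$ the two priors are high and low with the required probability. The first $T$ rounds can be simulated from the observations of Lemma 3. All instances drawn from $\pi$ are $(M,c\epsilon)$-clustered, and in case (b) so are those drawn from $\pi'$. The reduction proves both claims for $K\ge K_0$.

**Part (c).** Let $\chi(z)$ be $z$ clipped to $[-\delta,\delta]$. Take $\Psi_k'(z)=z+\frac12a_k\chi(z)$, observed with $N(0,\sigma^2)$ noise. If all $a_k=0$, this is the stated instance, and it is low. If the $a_k$ are independent uniform signs, then $\Phi'(0)/\delta=\frac1K\sum_ka_k+\frac12$, so the instance is high with probability at least $0.95$ for $K\ge K_0$.

An outer observation at $z$ can be simulated as $z+\lambda Y+\sqrt{1-\lambda^2}\,\sigma\zeta$, where $\lambda=\chi(z)/(2\delta)$, $Y\sim N(\delta a_k,\sigma^2)$ and $\zeta\sim N(0,1)$ are fresh. Lemma 3 applies with $q=2$.

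**Small $K$.** For $K<K_0$, compare $a\equiv0$ with $a\equiv1$ in the construction of part (c). Both instances have identical inner functions, the first is low, and the second is high. Lemma 3 with $q=1$ proves all three parts after decreasing $c'$. ∎

### B Proofs of Lemma 1 and Corollary 2

*Proof of Lemma 1.* We use induction on $M$ and write $d=d(w)=\min_i|w-a_i|$. If the points have diameter at most $2M$, take $\ell_1=1$ and all other polynomials zero. This covers $M=1$.

Otherwise, the largest gap between consecutive points has length $2h>2$. Translate the points so that this gap is $(-h,h)$. Then $h\le|a_j|\le2Mh$ for every $j$.

*Folding.* The map $v=w^2/h$ identifies the two endpoints of the gap. The images of the $a_j$ can thus be listed as $v_i=h_i^2/h$, $1\le i\le M-1$, with $h_i\ge h$. If $a$ is a point nearest to $w$, then
$$\min_i|v-v_i|\le\frac{|w-a|\,|w+a|}{h}\le d^2+4Md .$$
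The induction hypothesis gives polynomials $\lambda_i$ of degree at most $p/2-1$, summing to one, with
$$|\lambda_i(v)|(1+|v-v_i|)\le C(1+d)^p.$$

*Unfolding.* Define
$$\lambda_i^\pm(w)=\lambda_i(w^2/h)\,\frac{h_i\pm w}{2h_i}.$$
These polynomials have degree at most $p-1$ and sum to one. We have $|w^2-h_i^2|=h|v-v_i|$, and hence $|w|\le h_i+|v-v_i|/2$. Since $h_i\ge h\ge1$,
$$\frac{|h_i\pm w|}{2h_i}(1+|w\mp h_i|)=\frac{|h_i\pm w|+h|v-v_i|}{2h_i}\le1+|v-v_i| .$$
So each $\lambda=\lambda_i^\pm$, with its node $b=\pm h_i$, satisfies
$$|\lambda(w)|(1+|w-b|)\le C(1+d)^p.\tag{B.1}$$

*Returning to the original points.* We first show that $|\lambda(w)|\le C(1+d)^{p-1}$. If $|w-b|\ge d$, this follows from (B.1). Otherwise, every $w'$ on the circle $|w'-w|=2d$ has $|w'-b|\ge d$ and $d(w')\le3d$. The bound then follows from (B.1) and the maximum modulus principle.

Assign $\lambda$ to an index $j$ for which $a_j$ is nearest to $b$. Then $|b-a_j|\le|b-w|+d$, so $|w-a_j|\le2|w-b|+d$. The two bounds on $\lambda$ give $|\lambda(w)|(1+|w-a_j|)\le C(1+d)^p$. Let $\ell_j$ be the sum of the polynomials assigned to $j$. ∎

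By rescaling, for every $\delta>0$ there are such polynomials with
$$|\ell_j(w)|(\delta+|w-a_j|)\le C\delta\big(1+d(w)/\delta\big)^p.\tag{B.2}$$

*Proof of Corollary 2.* Apply (B.2) to the midpoints $a_j$ of the intervals. For a 1-Lipschitz function $\psi$,
$$\Big|\psi(w)-\sum_j\psi(a_j)\ell_j(w)\Big|^2\le Q(w):=M\sum_j\ell_j(w)^2(w-a_j)^2.$$
The polynomial $Q$ has degree at most $2^M$ and is at most $C\delta^2$ on the support of $\pi$. Both $Q$ and $\sum_j\psi(a_j)\ell_j$ have equal integrals under the two measures. Hence $|\int\psi\,d(\pi-\pi')|\le2(\int Q\,d\pi)^{1/2}\le C\delta$.

For sharpness, the measures of Lemma 2 have $\mathcal W_1(\pi,\pi')>1/2$ for every $h>0$. ∎

### C Proof of Proposition 1

In this appendix, $C$ depends only on $M$.

**Lemma 4 (one group).** Fix a group with $\operatorname{avg}\|\theta_k\|^{2q}\le1$. Suppose that the $\psi_k$ are 1-Lipschitz and that samples of $\theta_k$ and $\psi_k$ have mean squared error at most $1$. Let $\alpha=0.05/M$. For a suitable $B$:

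(i) Steps 4–6 return a vector with $\|G_b-\operatorname{avg}\psi_k(\theta_k)\|>C\delta$ with probability at most $\alpha$;

(ii) if the $\theta_k$ lie in $M$ balls of radius $\delta$, Step 5 rejects with probability at most $\alpha$.

*Proof.* Put $v_k=1+\mathbb E\|X_k^1\|^2+\mathbb E[\langle u,X_k^1\rangle^2\mid u]$. The last term is a positive semidefinite quadratic form in $u$ with trace at most $1+\|\theta_k\|^2$. Diagonalizing it and using Minkowski's inequality gives $\mathbb Ev_k^q\le C(1+\|\theta_k\|^{2q})$. Thus $\operatorname{avg}v_k^q\le C$, except with probability $\alpha/4$.

Given $u$, the summands in Step 4 are unbiased and independent across workers. Each of their three components has second moment at most $v_k^q$. By Chebyshev's inequality, all moment estimates have error at most $CK_b^{-1/2}=C\delta^q$, except with a further probability $\alpha/4$. On these two events, simultaneously for all $(\ell,z)$,
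$$|\hat{\mathcal R}(\ell,z)-\mathcal R(\ell,z)|\le C\delta^q\sum_j|\ell_j|_1^2(1+\|z_j\|)^2.\tag{C.1}$$

*Part (ii).* Let $c_1,\dots,c_M$ be the centers, with $\|\theta_k-c_{j(k)}\|\le\delta$, and put $c_0=0$. Write $a_j=\langle u,c_j\rangle$ and $\eta_k=|w_k-a_{j(k)}|/\delta$. Since $u$ is Gaussian, except with probability $\alpha/2$ we have
$$C^{-1}\|c_i-c_j\|\le|a_i-a_j|\le C\|c_i-c_j\|\quad(0\le i,j\le M),\qquad\operatorname{avg}(1+\eta_k)^{q+2}\le C.$$
Take the polynomials of (B.2) for $a_1,\dots,a_M$. We have
$$\|\theta_k-c_j\|\le\delta+C|a_{j(k)}-a_j|\le C(1+\eta_k)(\delta+|w_k-a_j|).$$
Therefore $|\ell_j(w_k)|\,\|\theta_k-c_j\|\le C\delta(1+\eta_k)^{p+1}$, which gives $\mathcal R(\ell,c)\le C\delta^2$.

It remains to bound the coefficients. Some $\theta_k$ has norm at most $1$, so some center has norm at most $2$. Hence $d(w)\le C$ for $|w|\le3$. Use the circle $|w|=1$ if $|a_j|\ge2$, and the circle $|w|=3$ otherwise. On that circle, $|w-a_j|\ge(1+|a_j|)/3$. Cauchy's coefficient estimate and (B.2) give $|\ell_j|_1(1+|a_j|)\le C\delta^{1-p}$. Since $\|c_j\|\le C|a_j|$,
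$$|\ell_j|_1(1+\|c_j\|)\le C\delta^{1-p}.$$
As $q=2p$, (C.1) now gives $\hat{\mathcal R}(\ell,c)\le C\delta^2$. None of these constants depends on $B$. So $(\ell,c)$ solves (5.1) when $B$ is large enough, and we fix such a $B$.

*Part (i).* By (C.1), every solution of (5.1) has $\mathcal R\le C\delta^2$. Condition on everything before Step 6. The mean of $G_b$ is $\operatorname{avg}\sum_j\ell_j(w_k)\psi_k(z_j)$. Since $\sum_j\ell_j=1$, its distance from $\operatorname{avg}\psi_k(\theta_k)$ is at most
$$\operatorname{avg}\sum_j|\ell_j(w_k)|\,\|\theta_k-z_j\|\le\sqrt{M\mathcal R}\le C\delta.$$

We also have $\sum_j\hat\ell_{kj}=1$ identically. The variance of worker $k$'s contribution is therefore at most
$$\mathbb E\Big\|\sum_j\hat\ell_{kj}\big(\hat\psi_k(z_j)-\psi_k(0)\big)\Big\|^2\le Mv_k^{p-1}\sum_j|\ell_j|_1^2(1+\|z_j\|^2).$$
The contributions are independent, so $G_b$ has variance at most $C\delta^{2-2p}/K_b=C\delta^{2+2p}\le C\delta^2$. Chebyshev's inequality, with failure probability $\alpha/2$, completes the proof. ∎

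**Medians.** If more than half of a list lies within $e$ of a vector, then the median lies within $3e$ of it. Indeed, the median's ball has radius at most $2e$ and contains one of those points. For $R$ independent estimates with mean squared error at most $s^2$, it follows that
$$\Pr(\text{error of the median}>3\lambda s)\le(2/\lambda)^R\qquad(\lambda\ge1).\tag{C.2}$$
In particular, $\mathbb E\|\tilde g_k-g_k(x)\|^{2q}\le Cs^{2q}$.

**Proof of (i).** For large $A$, with probability at least $0.99$,
$$\frac1K\sum_k\|\tilde g_k-g_k(x)\|^{2q}\le(As)^{2q}.$$
If this holds and Step 2 does not reject, Minkowski's inequality shows that every group has $\operatorname{avg}\|\theta_k\|^{2q}\le1$. The other hypotheses of Lemma 4 hold because $\rho_b\ge s$ and $L\ge1$.

Later samples are fresh, so Lemma 4 applies conditionally on the groups. Except with a further probability $M\alpha=0.05$, any returned vector has error at most
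$$C\sum_b\frac{K_b}KL\rho_bK_b^{-1/(2q)}\le CLr\sum_b\Big(\frac{K_b}K\Big)^{1-1/q}\le C_MLr.$$

**Proof of (ii).** We use the seeding theorem of [3, Section 5]. For any finite list of Euclidean points, the seeds of Step 2 have expected cost at most $C(q,M)$ times the least cost of any $M$ centers. Here the cost is the average $2q$-th power of the distance to the nearest center.

On an $(M,r)$-clustered instance, the least cost has expectation at most $Cs^{2q}$, because $r\le s$. So for large $A$, Step 2 rejects with probability at most $0.01$. In each group, the $\theta_k$ lie in $M$ balls of radius $r/\rho_b\le K^{-1/(2q)}\le\delta$. By Lemma 4(ii), the total probability of rejection is at most $0.01+0.01+0.05$.

Finally, each worker draws at most $(2q+1)+q+(p-1)+M\le4q$ samples. ∎

### D Proof of Theorem 2

Let $V(x,y)=\Phi(x)-\Phi^*+\frac L{2\kappa}\|y-y^*(x)\|^2$. Write $V_t$ and $\mathcal G_t$ for the values at $(x_t,y_t)$.

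**Lemma 5.** Under Assumptions 1 and 3, we have $V_0\le\Delta$ and $\mathcal G\le4\kappa LV$. If $\|G_t-\nabla F(x_t,y_t)\|\le e$, then the iteration (5.2) satisfies
$$V_{t+1}\le V_t-\frac\gamma2\mathcal G_t+5\gamma\kappa^2e^2.$$

*Proof.* We follow the standard descent ascent argument [18]. The map $y^*$ is $\kappa$-Lipschitz, and $\nabla\Phi(x)=\nabla_xF(x,y^*(x))$ is $2\kappa L$-Lipschitz. Thus $\|\nabla\Phi\|^2\le4\kappa L(\Phi-\Phi^*)$, which gives $\mathcal G\le4\kappa LV$. Assumption 3 gives $V_0\le\Delta$.

Put $\varrho_t=\|y_t-y^*(x_t)\|$. Since $\|G_t^x-\nabla\Phi(x_t)\|\le e+L\varrho_t$, smoothness gives
$$\Phi(x_{t+1})\le\Phi(x_t)-\frac\gamma2\|\nabla\Phi(x_t)\|^2-\frac\gamma4\|G_t^x\|^2+\gamma(e^2+L^2\varrho_t^2).$$
An exact ascent step contracts by $1-1/\kappa$, so $\varrho_{t+1}\le(1-1/\kappa)\varrho_t+e/L+\kappa\gamma\|G_t^x\|$. By convexity of the square,
$$\varrho_{t+1}^2\le(1-1/\kappa)\varrho_t^2+2\kappa e^2/L^2+2\kappa^3\gamma^2\|G_t^x\|^2.$$
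Multiply this by $L/(2\kappa)=2\gamma\kappa L^2$ and add it to the previous display. The terms in $\|G_t^x\|^2$ cancel, and the claim follows. ∎

**The plug-in estimate.** Each worker averages $n$ inner values and then averages $n$ fresh estimates of $\phi_k$ at the result. The network average has mean squared error at most $2L^2\sigma^2/n$. By (C.2), a median of such estimates has error at most $e_t$ with probability at least $1-\alpha_t/2$. Its cost is a fixed number
$$n_\infty=O\big((1+\sigma^2/e_t^2)\log(2/\alpha_t)\big)$$
of sampling rounds.

**One iteration.** Call a run of Algorithm 1 *wrong* if it returns a vector with error above $e_t/3$, and *correct* if it returns a vector with error at most $e_t/3$. By Proposition 1(i) and Hoeffding's inequality, fewer than half of the runs at level $m$ are wrong, except with probability $2^{-m-2}\alpha_t$. In that case, any accepted vector lies within $2e_t/3$ of a correct output, so its error is at most $e_t$. Summing over the levels and the plug-in estimate, $G_t$ has error at most $e_t$ except with probability $3\alpha_t/4$. The iteration always costs at most $2n_\infty$.

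Suppose now that the instance is $(M,e_t/(3C_ML))$-clustered. Each run at level $M$ is correct with probability at least $0.8$. By Hoeffding's inequality, more than half are correct except with probability $\alpha_t/8$, and then that level accepts if it is reached. If the plug-in estimate is used earlier, $n_\infty$ is below the total budget of levels $1,\dots,M$. In both cases, the cost is at most twice that budget, namely
$$O\Big(\Big(1+\frac{\sigma^2}{e_t^2K^{1/2^M}}\Big)\log\frac2{\alpha_t}\Big).\tag{D.1}$$

**All iterations.** Since $\sum_t\alpha_t<0.1$, these events hold at every iteration with probability at least $0.9$. If $V_t\le W_t\le\Delta$, Assumption 5 and $\nu\le L$ give $\mathcal G_t\ge2\nu V_t$. Lemma 5 then yields
$$V_{t+1}\le(1-\gamma\nu)W_t+\gamma\nu W_t/2=W_{t+1}.$$
By induction, $\mathcal G_N\le4\kappa LW_N\le\epsilon^2$. This proves validity.

By the choice of $N$, for every $t<N$,
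$$e_t^2\ge\frac{\nu\epsilon^2}{40\kappa^3L}\,(1-\gamma\nu/2)^{-(N-1-t)}.$$
So $c_M=(3C_ML)^{-1}\sqrt{\nu/(40\kappa^3L)}$ ensures the clustering condition at every iteration. The same bound gives $\sum_te_t^{-2}\log(2/\alpha_t)=O(\epsilon^{-2})$. Since $N=O(\log(1/\epsilon))$, we also have $\sum_t\log(2/\alpha_t)=O(\log^2(1/\epsilon))$.

Summing $2n_\infty$ and (D.1) over $t$ gives the two sampling bounds. Each run of Algorithm 1 needs $O(1)$ tree operations on $O(d_0+d_1+d_2)$ numbers, which gives the communication bound. ∎

### E Proof of Theorem 3

Define $\Theta^\circ$ from the $g_k^\circ$ in the same way as $\Theta$. At a logarithmic cost, all medians and power iterations succeed together with probability at least $0.99$. On this event, every audit at level $i$ has $\|\tilde\Theta-\Theta^\circ(x_t)\|_F\le r_i/2+r\le r_i$.

**At most $J$ tests fire.** Let $P_0$ be the projection onto $\mathbf1^\perp$. The columns of $P_0\Theta^\circ(x)$, over all $x$, lie in a space of dimension at most $M$. Let the columns of $E$ be an orthonormal basis of this space, and put
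$$H=(r/\Gamma)^2I+E^TPE.$$

Suppose a test fires at $x_t$. Abbreviate $\Theta^\circ=\Theta^\circ(x_t)$, and put $a=\|\omega^T\tilde\Theta\|\ge2r_i$ and $\beta=\|\omega^T\Theta^\circ\|$. Then
$$\beta\ge a/2\ge r,\qquad\|P\Theta^\circ\|_{\rm op}\le2a+r_i\le5\beta.$$
Choose a unit vector $v$ with $\omega^T\Theta^\circ v=\beta$, and write $P_0\Theta^\circ v=Eh$, so that $\|h\|\le\Gamma$. With $b=E^T\omega$, we get $b^Th=\beta$ and $h^THh\le r^2+25\beta^2\le26\beta^2$. The Cauchy–Schwarz inequality gives $b^TH^{-1}b\ge1/26$.

The update replaces $H$ by $H-bb^T$, so it multiplies $\det H$ by at most $e^{-1/26}$. The eigenvalues of $H$ always lie between $(r/\Gamma)^2$ and $1+(r/\Gamma)^2$. There are therefore at most $J$ updates, and some epoch returns a point.

**The last epoch has small bias.** Put $\beta_t=\|P\Theta^\circ(x_t)\|_F$. A test at level $i$ that does not fire implies $\|P\Theta^\circ(x_t)\|_{\rm op}\le5r_i$, and hence $\beta_t\le5\sqrt M r_i$.

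The draws at level $i$ miss a given set of density at least $2^{-i}$ with probability at most $e^{-\Lambda}$. Take a union bound over levels and epochs. Except with probability $0.01$, in the last epoch the set $\{t:\beta_t>5\sqrt Mr_i\}$ has density below $2^{-i}$ for every $i$. For $i=i_*$ it is empty. Consequently,
$$\frac1N\sum_t\beta_t^2\le25M\Big(r_0^2+\sum_{i<i_*}2^{-i}r_{i+1}^2\Big)=100Mr^2(1+2i_*).$$

**The noise is small.** We have $\Pi X_t-\Theta(x_t)=\Pi(X_t-\Theta(x_t))-P\Theta(x_t)$. The error of $G_t$ is therefore at most $L(\beta_t+r)+\xi_t$, where $\xi_t$ is the sum of $L\|\Pi(X_t-\Theta(x_t))\|_F$ and the norm of the averaged sampling error of the $\phi_k$.

Given the past, the rows of $X_t-\Theta(x_t)$ are independent and centered. Since $\operatorname{tr}\Pi\le J+1$,
$$\mathbb E\xi_t^2\le\frac{4L^2(J+1)\sigma^2}{nK}.$$
Apply Markov's inequality to the sum over all epochs. Except with probability $0.01$, every epoch has $\frac1N\sum_t\xi_t^2\le400L^2\epsilon^2/C$.

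**Accuracy and cost.** Summing Lemma 5 over the last epoch gives
$$\frac1N\sum_t\mathcal G_t\le\frac{2\Delta}{\gamma N}+\frac{30\kappa^2}N\sum_t\big(L^2\beta_t^2+L^2r^2+\xi_t^2\big)\le\frac{\epsilon^2}{20},$$
when $C$ is chosen large and then $c$ small. The returned iterate is thus $\epsilon$-accurate with conditional probability at least $0.95$. The total failure probability is at most $0.08$.

Each epoch uses $2nN$ sampling rounds for optimization. By (C.2), its audits use
$$\sum_{i\le i_*}\tilde O\big(2^i(1+\sigma^2/r_i^2)\big)=\tilde O(N+\sigma^2/r^2)$$
rounds. Multiplying by $J+1=\tilde O(M)$ gives the stated bound. ∎
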